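# The Bayesian Sample Complexity of Random Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian teacher–student model, labels come from a deep network with independent Gaussian weights, and the learner knows everything except those weights. Information-theoretic arguments show that roughly as many samples as there are weights suffice. Whether that many are necessary has remained open. We prove that they are, for any fixed depth and widths proportional to the input dimension $d$, by studying the rate-distortion function of the teacher at both of its ends. At low rates, a description of $o(d^2)$ nats reveals essentially nothing about the nonlinear part of the teacher. Hence no learner improves on an affine predictor when $d\ll n\ll d^2$. At high rates, each of the $P$ weights must be paid for. The sample complexity under logarithmic loss is $(1+o(1))\frac{P}{2\varepsilon}\log\frac1\varepsilon$, and for $n\gg P$ the excess squared risk is at least $(1-o(1))\sigma^2P/n$. The main step is to show that all but an arbitrarily small fraction of the eigenvalues of the Fisher matrix are of order at least $1/P$. The results cover ReLU and tanh networks.

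## 1. Introduction

A basic question about a model class is how many examples are needed to learn a typical member of it. For neural networks, most lower bounds use specially constructed weights (Bartlett et al., 2019) and say nothing about random ones. A random deep network could be much simpler than its parameter count suggests, because each layer is partly linear and products of linear maps collapse.

Two recent lines of work study this question. Jeon and Van Roy (2022; 2024) showed that a random ReLU network with $P$ weights can be learned to average Kullback–Leibler (KL) error $\varepsilon$ from $\tilde O(P/\varepsilon)$ samples. Their framework also gives lower bounds in terms of the teacher's rate-distortion function, but for deep networks they bound this function only from above. Cui et al. (2023) considered widths proportional to the input dimension $d$. They predicted that linear methods are Bayes-optimal when the sample size $n$ is proportional to $d$, and observed numerically that the picture changes at $n\asymp d^2$. Camilli et al. (2025) proved the reduction to a linear model in the proportional regime. To our knowledge, it has remained open whether the optimal learner must wait until $n\asymp d^2$, and whether it must then pay for every layer.

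In this work, we answer both questions affirmatively for every fixed depth.

- For $d\ll n\ll d^2$, the Bayes risk equals the risk of the best affine predictor up to $o(1)$. Improving on it by a constant takes $\Theta(d^2)$ samples.
- For $n\gg d^2$, the data carry $(1+o(1))\frac P2\log\frac nP$ nats about the weights. This determines the sample complexity with its leading constant, and shows that the linear dependence on depth in the known upper bound is necessary.

### 1.1 An Informal View of the Argument

Each noisy label carries a bounded amount of information. So it is enough to study what can be done with $O(n)$ nats about the weights, however they were obtained.

Suppose first that only $o(d^2)$ nats are available. The posterior of each weight matrix can then be transported to the prior by moving a typical entry by $o(1)$. This does not control the network's output, which is a sum of central-limit size. It does control the gradient with respect to the input, when tested against a function chosen by the learner, because that is an average over neurons. We find that the posterior mean has an almost constant gradient, and so is almost affine.

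When many nats are available, we give the learner a slightly noisy copy of the weights and linearize. The question becomes how many directions in weight space change the function appreciably. The gradient in the weights of one layer is a product of forward and backward signals. We construct test functions that detect this product in one layer and are blind to all earlier layers. This triangular structure shows that the contributions of different layers add up.

### 1.2 Outline of the Paper

Section 2 discusses related work and Section 3 fixes the notation. Section 4 collects the upper bounds. Section 5 contains the lower bounds, and Section 6 derives their consequences. Section 7 concludes. Longer proofs are in the appendices.

## 2. Related Work

Rate-distortion lower bounds on Bayes risk were developed by Nokleby et al. (2016) and, for the minimum excess risk of Xu and Raginsky (2022), by Hafez-Kolahi et al. (2021). We use two ingredients from the latter paper: inequality (5) below, and the combination of the Shannon lower bound with a Fisher determinant. Its $\Omega(P/n)$ bound concerns a fixed regular model with a convex hypothesis class as $n\to\infty$. The expansions of Clarke and Barron (1994) and Watanabe (2009) also fix the model first. Here the model grows with $n$.

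For random teachers of extensive width, Camilli et al. (2025) obtain the full learning curve at $n\asymp d$ for smooth odd activations. We do not address that curve. At $n\asymp d^2$, Maillard et al. (2024) treat one hidden layer with quadratic activation, and Barbier et al. (2025) give statistical-physics predictions for deep networks. A plateau between $d$ and $d^2$ is known for kernel methods (Ghorbani et al., 2021). Our bound applies to all learners.

The Fisher and tangent-kernel spectra of random networks were studied by Pennington and Worah (2018) and Montanari and Zhong (2022) for one hidden layer. For deep networks, Bombari et al. (2022) control a number of directions comparable, up to logarithms, to the size of one weight matrix. Grigsby et al. (2023) show that many ReLU architectures have no hidden symmetries on a set of weights of positive measure. We need almost all $P$ directions, quantitatively, at typical weights.

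Our proofs use the Gaussian behaviour of typical projections (Diaconis and Freedman, 1984) and the iteration of the Poincaré inequality on polynomials (Adamczak and Wolff, 2015; Kothari and Steinhardt, 2017). The passage from local estimation errors to a logarithmic rate follows the relation between MMSE dimension and information dimension (Wu and Verdú, 2011).

## 3. Notation and Preliminaries

Fix a depth $L\ge1$, a ratio $\lambda\ge1$, a noise level $\sigma>0$ and a Lipschitz activation $\phi$. Let $d_0=d$ and $d/\lambda\le d_\ell\le\lambda d$. The teacher is
$$h_0=\frac{x}{\sqrt d},\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\frac{\phi(z_\ell)}{\sqrt{d_\ell}},\qquad f_W(x)=a\cdot h_L .$$
The vector $W=(W_1,\dots,W_L,a)$ has $P=\sum_\ell d_\ell d_{\ell-1}+d_L$ independent $N(0,1)$ entries. The data $Z^n$ consist of pairs $X_i\sim N(0,I_d)$ and $Y_i=f_W(X_i)+\sigma N_i$, with independent standard Gaussian noise.

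We call $\phi$ *admissible* if it is also nondecreasing, not affine, and continuously differentiable outside a finite set, on which we put $\phi'=0$. ReLU, leaky ReLU and tanh are admissible.

The symbols $\mathbb E_x$, $\operatorname{Cov}$, $\operatorname{Var}$ and the $L^2$ norm $\|\cdot\|$ refer to $x\sim N(0,I_d)$ with the weights fixed, whereas $\mathbb E$ averages over everything. The Euclidean norm is $|\cdot|$. Constants $c,C$ may depend on $L,\lambda,\sigma,\phi$. The letter $K$ denotes a random variable each of whose moments is bounded uniformly in $d$. All limits are taken as $d\to\infty$, and information is measured in nats.

Let $Qf$ be $f$ minus its best affine approximation in $L^2$. We study
$$\mathcal E_n=\mathbb E\big\|f_W-\mathbb E[f_W\mid Z^n]\big\|^2,\qquad I_n=I(W;Z^n),\qquad \nu_d=\mathbb E\|Qf_W\|^2,$$
$$R(D)=\inf\{I(W;\hat f):\ \mathbb E\|f_W-\hat f\|^2\le D\}.$$
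Here $\mathcal E_n$ is the minimum excess risk under squared loss. The ratio $I_n/n$ is the average KL error of the optimal predictor over the first $n$ labels, and is nonincreasing in $n$. Following Jeon and Van Roy, the sample complexity is $T(\varepsilon)=\min\{n:I_n/n\le\varepsilon\}$.

We use four standard facts about a standard Gaussian vector $N$ with law $\gamma$.

1. **Poincaré and concentration.** The variance of $\Phi(N)$ is at most $\mathbb E|\nabla\Phi(N)|^2$, and an $A$-Lipschitz function is $A$-subgaussian about its mean. In particular, an $A$-Lipschitz vector function $\Phi(x)$ has $\operatorname{Cov}\Phi\preceq A^2I$. Equivalently,
$$\sum_i\operatorname{Cov}(\Phi_i,q)^2\le A^2\operatorname{Var}q\quad\text{for all }q\in L^2.\tag{1}$$
2. **Transport** (Talagrand, 1996). Any $U\sim\mu$ can be coupled with $N$ so that $\mathbb E|U-N|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.
3. **Mehler's formula.** Let $\Theta=\sum_j\Theta_j$ be the Hermite decomposition in $L^2(\gamma)$. If $N,N'$ are jointly Gaussian and standard, with cross-covariance $\rho I$, then $\mathbb E\,\Theta(N)\Theta(N')=\sum_j\rho^j\|\Theta_j\|_\gamma^2$.
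4. **I-MMSE** (Guo et al., 2005). For square-integrable $U$ independent of $N$, we have $I(U;\sqrt TU+N)=\frac12\int_0^T\operatorname{mmse}(U\mid\sqrt tU+N)\,dt$.

We have $\|W_\ell\|_{\rm op}\le K\sqrt d$, and the event $\mathcal G=\{\|W_\ell\|_{\rm op}\le C\sqrt d\text{ for all }\ell\}$ fails with probability at most $Ce^{-cd}$. Put $m_\ell=\mathbb E_xh_\ell$. Let $v_\ell(x)$ be the component of $h_\ell(x)$ orthogonal to $m_\ell$, and set $s_\ell=\mathbb E_x|v_\ell|$ and $b_\ell=W_\ell m_{\ell-1}$. If the first $\ell$ matrices satisfy the bound in $\mathcal G$, then $h_\ell$ is $C/\sqrt d$-Lipschitz and $\|h_\ell\|\le C$. Therefore
$$\mathbb E_xv_\ell v_\ell^\top\preceq\frac Cd I,\qquad \|h_\ell-m_\ell-v_\ell\|+\big\||v_\ell|-s_\ell\big\|\le\frac C{\sqrt d}.\tag{2}$$

For $0<\tau\le1$, we often split the weights as
$$W=\sqrt{1-\tau}\,W^\circ+\sqrt\tau\,G,\tag{3}$$
with $W^\circ$ and $G$ independent and standard Gaussian.

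## 4. Information-Theoretic Upper Bounds

The following bounds come from standard arguments. Those on $R(D)$ and $I_n$ follow Jeon and Van Roy (2022).

**Lemma 1.** *For all $n\ge1$, we have $I_n\le Cn$ and $\mathcal E_n\le\nu_d+Cd/n$. For $0<D\le1$, $n\ge P$ and $0<\eta<1$,*
$$R(D)\le\frac P2\log\frac CD,\qquad I_n\le\frac P2\log\frac{Cn}P,\qquad \mathcal E_n\le C_\eta\Big(\frac Pn\Big)^{1-\eta}.\tag{4}$$

The risk $\nu_d+Cd/n$ is achieved by an affine predictor. It remains to decide whether a learner can go below $\nu_d$ before $n\asymp P$, and whether $P$ can be replaced in (4) by a smaller number.

## 5. Rate-Distortion Analysis of a Random Network

### 5.1 The Obstacles to a Lower Bound

By data processing (Hafez-Kolahi et al., 2021),
$$R(\mathcal E_n)\le I_n.\tag{5}$$
To bound $R$ from below, one usually shows that distance between functions dominates distance between parameters. This fails for networks, which have permutation symmetries and, for ReLU, scaling symmetries. Parameter counting can also be badly wrong: with a linear activation, the teacher has only $d$ degrees of freedom at every depth. A proof must therefore use the nonlinearity of each layer.

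### 5.2 Low Rates

**Theorem 2.** *Let $\phi$ be Lipschitz and let $M$ be any random variable with $\varrho:=(I(W;M)+d)/d^2\le1$. Then*
$$\mathbb E\big\|Q\,\mathbb E[f_W\mid M]\big\|^2\le C\sqrt{\varrho\log(e/\varrho)}.$$
*If $\phi$ has a bounded continuous second derivative, the bound improves to $C\varrho\log(e/\varrho)$.*

By orthogonality, every predictor computed from $M$ has excess risk at least $\nu_d$ minus this bound. The variable $M$ need not come from random examples.

### 5.3 The Fisher Spectrum

Let $F(W)=\mathbb E_x[\nabla_Wf_W\nabla_Wf_W^\top]$, with the gradient given by backpropagation. This is $\sigma^2$ times the Fisher information matrix.

**Theorem 3.** *Let $\phi$ be admissible. For every $\eta>0$ there is $c_\eta>0$ such that, for all large $d$, the expected number of eigenvalues of $F(W)$ below $c_\eta/P$ is at most $\eta P$. Moreover, $\liminf\nu_d>0$.*

To apply this theorem, we need a linearization that is uniform in the dimension.

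**Lemma 4.** *Let $\phi$ be admissible. With the split (3), put $r=f_W-f_{W^\circ}-\sqrt\tau\,G\cdot\nabla_Wf_{W^\circ}$. Then $\mathbb E\|r\|^2=o(\tau)$ along every sequence with $d\to\infty$ and $\tau\to0$.*

### 5.4 High Rates

**Theorem 5.** *Let $\phi$ be admissible. If $d\to\infty$ and $D\to0$, at any relative speed, then*
$$R(D)=(1+o(1))\frac P2\log\frac1D.$$

Substituting this in (5) gives only the exponent of $\mathcal E_n$. Applying the Shannon lower bound after revealing $W^\circ$ gives a constant as well.

**Theorem 6.** *Let $\phi$ be admissible. If $d\to\infty$ and $n/P\to\infty$, however slowly, then*
$$\mathcal E_n\ge(1-o(1))\frac{\sigma^2P}n.$$

## 6. Applications

### 6.1 The Linear Plateau

**Corollary 7.** *If $n/d\to\infty$ and $n/d^2\to0$, then $\mathcal E_n=\nu_d+o(1)$, and an affine predictor attains this risk. If $\phi$ is admissible and $0<D<\liminf\nu_d$ is fixed, the least $n$ with $\mathcal E_n\le D$ is $\Theta(d^2)$.*

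*Proof.* For the lower bounds, apply Theorem 2 with $M=Z^n$ and use $I_n\le Cn$. The upper bounds are in Lemma 1. ∎

### 6.2 The Exact Sample Complexity

**Corollary 8.** *Let $\phi$ be admissible. If $d\to\infty$ and $n/P\to\infty$, then $I_n=(1+o(1))\frac P2\log\frac nP$. If $d\to\infty$ and $\varepsilon\to0$, then*
$$T(\varepsilon)=(1+o(1))\frac P{2\varepsilon}\log\frac1\varepsilon.$$

*Proof.* By (5), Theorem 5 and the last bound in (4), we have $I_n\ge(1-\eta-o(1))\frac P2\log\frac nP$ for every $\eta>0$. The matching upper bound is in (4). At $n=\lceil(1\pm\eta)\frac P{2\varepsilon}\log\frac1\varepsilon\rceil$, it follows that $I_n/n=(1+o(1))\,\varepsilon/(1\pm\eta)$. Monotonicity of $I_n/n$ finishes the proof. ∎

For equal widths, the sample complexity is thus asymptotic to $\frac{Ld^2}{2\varepsilon}\log\frac1\varepsilon$.

## 7. Conclusion and Future Work

A random deep network of extensive width can be predicted no better than by an affine function until the sample size is comparable to its number of weights. Well beyond that point, it costs as much to learn as a regular model with the same number of parameters.

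Several questions remain. The depth is fixed, and we do not control how the $o(1)$ terms depend on it. Under squared loss, our upper bound matches the exponent in Theorem 6 but not its constant. We also do not determine the learning curve at $n\asymp d^2$, or whether efficient algorithms can attain it.

# Appendices

## A. Proof of Lemma 1

Given the hidden weights and $x$, the output is $N(0,|h_L|^2)$ with $|h_L|\le K$. So all moments of $f_W(X)$ are bounded, and the capacity of the Gaussian channel gives $I_n\le Cn$.

Given $W$, the affine predictor $\hat f(x)=n^{-1}\sum_iY_i(1+X_i\cdot x)$ is unbiased for $f_W-Qf_W$. Its mean squared deviation is at most $\mathbb E[Y^2(1+|X|^2)]/n\le Cd/n$. Hence $\mathcal E_n\le\nu_d+Cd/n$.

Use the split (3), marking quantities computed at $W^\circ$ with a circle. Induction over the layers gives $|h_\ell-h^\circ_\ell|\le K\sqrt\tau$. The output weights are independent of the hidden ones, so $\mathbb E\|f_W-f_{W^\circ}\|^2\le C\tau$. Since $I(W;W^\circ)=\frac P2\log\frac1\tau$, this bounds $R(D)$. It also gives
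$$I_n\le I(W;W^\circ)+I(W;Z^n\mid W^\circ)\le\frac P2\log\frac1\tau+\frac{Cn\tau}{2\sigma^2},$$
in which we take $\tau=P/n$.

For the last bound, let $W'$ be an independent posterior draw given $Z^n$, and put $U=f_W(X)-f_{W'}(X)$ for a fresh $X$. Then $\mathbb EU^2=2\mathcal E_n$. The expected KL divergence from $N(f_W(X),\sigma^2)$ to the predictive distribution is $I_{n+1}-I_n\le I_n/n$, and the same holds for $W'$. KL divergence dominates squared Hellinger distance, so the triangle inequality gives $\mathbb E\min(1,U^2)\le CI_n/n$. Thus $\mathbb EU^2\le Ct^2I_n/n+C_kt^{-k}$ for all $t\ge1$ and all $k$. Take $t$ to be a small power of $n/P$ and $k$ large. ∎

## B. Proof of Theorem 2

First suppose that $\phi\in C^2$ and $|\phi''|\le\kappa$, where $\kappa\ge1$. The constants below depend on $\phi$ only through $|\phi(0)|$ and its Lipschitz constant. Put $g=Q\,\mathbb E[f_W\mid M]$ and
$$\Gamma^2=\mathbb E\|g\|^2=\mathbb E\langle g,f_W\rangle.$$
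The complement of $\mathcal G$ contributes at most $Ce^{-cd}\Gamma$ to the last expectation, so we work on $\mathcal G$.

**Step 1: passing to the gradient.** Write $g=\sum_{k\ge2}g_k$ in Hermite components and put $V=\sum_k\nabla g_k/k$. Then $\mathbb E_xV=0$, $\|V\|\le\|g\|$, and
$$\langle g,f_W\rangle=\mathbb E_x[V\cdot\nabla_xf_W]=d^{-1/2}\,\mathbb E_x\big[a^\top D_LW_L\cdots D_1W_1V\big],$$
where $D_\ell=\operatorname{diag}\phi'(z_\ell)/\sqrt{d_\ell}$. Let $\bar D_\ell$ be the diagonal matrix with entries $\mathbb E_N\phi'(b_{\ell,i}+s_{\ell-1}N)/\sqrt{d_\ell}$. It does not depend on $x$ or $a$.

Replace $D_L,D_{L-1},\dots,D_1$ in turn by their barred versions. The fully barred expression vanishes because $\mathbb E_xV=0$. Hence $\langle g,f_W\rangle=\sum_\ell T_\ell$, where
$$T_\ell=\frac1{d_\ell}\sum_i\alpha_i\,\mathbb E_x\Big[\big(\phi'(w_i\cdot h)-\mathbb E_N\phi'(b_i+sN)\big)\,w_i\cdot y\Big].$$
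Here $w_i$ are the rows of $W_\ell$, $b=b_\ell$, and $h,m,v,s$ refer to layer $\ell-1$. The other two quantities are
$$\alpha=W_{\ell+1}^\top\bar D_{\ell+1}\cdots W_L^\top\bar D_La,\qquad y=\sqrt{d_\ell}\,\frac{\partial h}{\partial x}V.$$
Given hidden weights in $\mathcal G$, the vector $\alpha$ is centered Gaussian with covariance at most $CI$. The function $y$ is determined by $M$ and $W_{<\ell}$. On $\mathcal G$,
$$\|y\|\le C\|g\|,\qquad\sum_i\|w_i\cdot y\|^2\le Cd\|g\|^2.\tag{B.1}$$

Fix $\ell$. Let $\beta_i=w_i\cdot m/|m|$, with $\beta_i=0$ if $m=0$. Define
$$A_w(x)=\phi'\big(w\cdot m+w\cdot v(x)\big)-\mathbb E_N\phi'(w\cdot m+sN),\qquad\Psi(w)=\mathbb E_x[A_w\,w\cdot y].$$
By (2), replacing $h$ by $m+v$ changes $\phi'(w_i\cdot h)$ by at most $C\kappa|\beta_i|/\sqrt d$ in $L^2$. By (B.1) and Cauchy–Schwarz, $T_\ell$ therefore differs from $d_\ell^{-1}\sum_i\alpha_i\Psi(w_i)$ by at most $C\kappa\Gamma/\sqrt d$ in expectation.

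**Step 2: transport to the prior.** Let $\mathcal F$ be generated by $(W_{<\ell},b,M)$. Given $(W_{<\ell},b)$, the matrix $W_\ell$ is standard Gaussian on the affine space $\{W_\ell m=b\}$. Moreover, $I(W_\ell;M\mid W_{<\ell},b)\le I(W;M)$.

Apply Fact 2 conditionally on $\mathcal F$. It gives rows $w_i^*$ with $w_i^*\cdot m=b_i$ whose components orthogonal to $m$ are standard Gaussian given $\mathcal F$. The differences $\Delta_i=w_i-w_i^*$ satisfy $\mathbb E\sum_i|\Delta_i|^2\le2I(W;M)$.

Put $S^2=d^{-2}\sum_i\alpha_i^2|\Delta_i|^2\,1_{\mathcal G}$. Both $w_i$ and $w_i^*$ are marginally standard Gaussian, so $\mathbb E|\Delta_i|^4\le Cd^2$. Splitting according to whether $\alpha_i^2\le t$ gives $\mathbb ES^2\le2t\varrho+Ce^{-ct}$. Hence
$$\mathbb ES^2\le C\varrho\log(e/\varrho).\tag{B.2}$$

Let $q\in L^2$ be $\mathcal F$-measurable. By (2), $\langle A_w,q\rangle$ is a $C\kappa\|q\|/\sqrt d$-Lipschitz function of the component of $w$ orthogonal to $m$. Also $|\mathbb E[A_{w_i^*}(x)\mid\mathcal F]|\le\kappa\big||v(x)|-s\big|$. Fact 1 and (2) give
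$$\mathbb E\big[\langle A_{w_i^*},q\rangle^2\mid\mathcal F\big]\le C\kappa^2\|q\|^2/d.\tag{B.3}$$
This bound, like the other conditional bounds below, uses only the part of $\mathcal G$ concerning $W_{<\ell}$, which is $\mathcal F$-measurable.

Now write
$$\Psi(w_i)-\Psi(w_i^*)=\mathbb E_x\big[(A_{w_i}-A_{w_i^*})\,w_i\cdot y\big]+\Delta_i\cdot\mathbb E_x[A_{w_i^*}y].$$
Since $\|A_{w_i}-A_{w_i^*}\|\le C\kappa|\Delta_i|/\sqrt d$, Cauchy–Schwarz and (B.1) give
$$\frac1d\sum_i|\alpha_i|\,|\Psi(w_i)-\Psi(w_i^*)|\le S\Big(C\kappa\|g\|+\Big(\sum_i\big|\mathbb E_x[A_{w_i^*}y]\big|^2\Big)^{1/2}\Big).$$
Apply (B.3) to each coordinate of $y$ and use (B.2). The expectation of the right side is at most $C\kappa\Gamma\sqrt{\varrho\log(e/\varrho)}$.

**Step 3: the transported rows.** The gradient of $\Psi$ in the directions orthogonal to $m$ is the projection of
$$\mathbb E_x[A_wy]+\mathbb E_x\big[\phi''(w\cdot m+w\cdot v)\,(w\cdot y)\,v\big].$$
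By (B.3), (2) and Fact 1, the variance of $\Psi(w_i^*)$ given $\mathcal F$ is at most $C\kappa^2(1+\beta_i^2)\|g\|^2/d$.

Put $\mu_i(x)=\mathbb E_N\phi''(b_i+|v(x)|N)$. By Gaussian integration by parts, the conditional mean of $\Psi(w_i^*)$ is $\mathbb E_x[\mu_i\,v\cdot y]$ plus a term from the component of $w_i^*$ along $m$. That term has size at most $C\kappa|\beta_i|\|g\|/\sqrt d$. Therefore
$$\Psi(w_i^*)=\mathbb E_x[\mu_i\,v\cdot y]+e_i,\qquad\mathbb E\frac{e_i^2\,1_{\mathcal G}}{1+\beta_i^2}\le\frac{C\kappa^2\Gamma^2}d.$$
Since $\mathbb E[\alpha_i^2(1+\beta_i^2)1_{\mathcal G}]\le C$, the errors $e_i$ contribute at most $C\kappa\Gamma/\sqrt d$ in total.

The remaining term is $\mathbb E_x[(v\cdot y)\,d_\ell^{-1}\sum_i\alpha_i\mu_i]$. The functions $\mu_i$ and $v$ depend only on the hidden weights. Averaging over $a$ gives
$$\mathbb E\Big[|v|^2\Big(d_\ell^{-1}\sum_i\alpha_i\mu_i\Big)^21_{\mathcal G}\Big]\le C\kappa^2/d.$$
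By Cauchy–Schwarz, this term also contributes at most $C\kappa\Gamma/\sqrt d$.

Summing over $\ell$ and using $\varrho\ge1/d$, we obtain $\Gamma\le C\kappa\sqrt{\varrho\log(e/\varrho)}$.

**Step 4: Lipschitz activations.** Convolve $\phi$ with a Gaussian of standard deviation $t\le1$. The result is uniformly within $Ct$ of $\phi$ and has $\kappa\le C/t$. It changes $h_L$ by at most $Kt$, and hence changes $f_W$ by at most $Ct$ in root mean square. Thus $\Gamma\le Ct+Ct^{-1}\sqrt{\varrho\log(e/\varrho)}$. Take $t=(\varrho\log(e/\varrho))^{1/4}$. ∎

## C. Proof of Theorem 3

Put $H_0=x$ and $H_\ell=\phi(z_\ell)$. Define the backward signals by
$$g_L=a,\qquad\delta_\ell=\phi'(z_\ell)\odot g_\ell,\qquad g_\ell=W_{\ell+1}^\top\delta_{\ell+1}/\sqrt{d_{\ell+1}}.$$
Then $\partial f_W/\partial W_\ell=\delta_\ell H_{\ell-1}^\top/\sqrt{d_\ell d_{\ell-1}}$. All these vectors have length at most $K\sqrt d$. A tilde denotes centering in $x$, and $\|\cdot\|_1$ is the nuclear norm. We use throughout that the neurons of a layer are exchangeable.

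### C.1 Two Tools

**Lemma C.1.** *Let $A,B,E$ be centered, $C$-Lipschitz vector functions of $x$, and let $q\in L^2$ be centered. Then*
$$\sum_{ij}\big(\mathbb E_x[qA_iB_j]\big)^2\le C'\|q\|^2,\qquad\sum_{ijk}\kappa_4(q,A_i,B_j,E_k)^2\le C'\|q\|^2,$$
*where $\kappa_4$ is the joint cumulant.*

*Proof.* The law of $(A,B,E)$ satisfies a Poincaré inequality with a bounded constant. The partial derivatives of a bilinear form $\sum t_{ij}A_iB_j$ are centered linear forms, so its variance is at most $C'\sum t_{ij}^2$. The partial derivatives of
$$\sum t_{ijk}\big(A_iB_jE_k-A_i\,\mathbb E_x[B_jE_k]-B_j\,\mathbb E_x[A_iE_k]-E_k\,\mathbb E_x[A_iB_j]\big)$$
are centered bilinear forms, so its variance is at most $C'\sum t_{ijk}^2$. Its covariance with $q$ is $\sum t_{ijk}\kappa_4(q,A_i,B_j,E_k)$. In both cases, apply Cauchy–Schwarz and optimize over $t$. ∎

Let $u_\ell=v_\ell/|v_\ell|$, taken to be any unit vector orthogonal to $m_\ell$ where $v_\ell=0$. Let $\mathcal G_\ell$ be the event that $\|W_k\|_{\rm op}\le C\sqrt d$ and $s_k\ge c$ for all $k\le\ell$. On this event, (2) gives $\|h_\ell-m_\ell-s_\ell u_\ell\|\le C/\sqrt d$.

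**Lemma C.2.** *(a) Fix the first $\ell$ layers in $\mathcal G_\ell$. Let $\Omega$ be a standard Gaussian matrix with $d_\ell$ columns, and let $V(x)$ be a fixed square-integrable vector function. If $\Theta\in L^2(\gamma)$ has no Hermite components of degree less than $k\in\{1,2\}$, then*
$$\mathbb E_\Omega\big|\mathbb E_x[\Theta(\Omega u_\ell)V]\big|^2\le Cd^{-k/2}\,\|\Theta\|_\gamma^2\,\|\mathbb E_xVV^\top\|_F.$$
*If $\Theta$ is linear, the left side equals $\|\Theta\|_\gamma^2\|\mathbb E_xVu_\ell^\top\|_F^2$. Both statements also hold conditionally on $\Omega m_\ell$.*

*(b) For suitable constants, $\Pr(\mathcal G_L)\to1$.*

*Proof.* (a) Let $x'$ be an independent input and put $\rho=u_\ell(x)\cdot u_\ell(x')$. By Fact 1, $|v_\ell|\ge c/2$ except with probability $e^{-c'd}$. Given $x'$, the product $v_\ell(x)\cdot v_\ell(x')$ is centered and $C|v_\ell(x')|/\sqrt d$-subgaussian. Hence $\mathbb E_{x,x'}\rho^4\le C/d^2$.

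By Fact 3, the left side equals $\mathbb E_{x,x'}[V(x)\cdot V(x')\sum_{j\ge k}\rho^j\|\Theta_j\|_\gamma^2]$. This gives the identity, and Cauchy–Schwarz gives the inequality. Finally, $\Omega m_\ell$ is independent of the process $\Omega u_\ell(\cdot)$.

(b) We have $s_0\to1$. Suppose that $\mathcal G_{\ell-1}$ holds. For the rows $w_i$ of $W_\ell$, put $\hat z_i=b_{\ell,i}+s_{\ell-1}w_i\cdot u_{\ell-1}$. Then
$$\mathbb E_{w_i}\|z_{\ell,i}-\hat z_i\|^2\le C/d.\tag{C.1}$$
Apply (a) with $k=1$ and $V=1$ to the centered versions of $\phi(\hat z_i)$ and $\phi(\hat z_i)^2$. It shows that $\operatorname{Var}H_{\ell,i}$ differs by $o_p(1)$ from the variance of $\phi(b_{\ell,i}+s_{\ell-1}N)$. The latter is bounded below when $|b_{\ell,i}|\le1$, which holds for a constant fraction of the neurons with probability tending to one. Hence $\|h_\ell-m_\ell\|$ is bounded below, and by (2) so is $s_\ell$. ∎

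Given the lower layers and $x$, a preactivation is $N(0,|h_{\ell-1}|^2)$. By part (b), $c\le|h_{\ell-1}|\le C$ with probability tending to one. We record the consequence.

**(R)** Each preactivation is tight, and lies within $t$ of a discontinuity of $\phi'$ with probability at most $Ct+o(1)$. An $o_p(1)$ change of it therefore changes $\phi'$ by $o(1)$ in every $L^k$, $k<\infty$.

### C.2 Forward Signals

The functions $1,z,\phi,\phi'$ are linearly independent. Indeed, $\phi$ is not affine, and every Lipschitz solution of $\phi'=c_0+c_1z+c_2\phi$ is affine. So there are smooth compactly supported $\theta_1,\theta_2$, both orthogonal to $1$ and $z$ under Lebesgue measure, with
$$\int\theta_1\phi=1,\qquad\int\theta_2\phi=0,\qquad\int\theta_2\phi'=1.$$

Let $p_{b,s}$ be the $N(b,s^2)$ density. Put $\omega(b)=e^{-C_0b^2}$ and $\psi_k(b,z)=\omega(b)\theta_k(z)/p_{b,s_{\ell-1}}(z)$. For large $C_0$, on $\mathcal G_{\ell-1}$, these functions are bounded and Lipschitz in $z$, uniformly in $b$. For any locally integrable $\chi$,
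$$\mathbb E_N\big[\psi_k(b,b+s_{\ell-1}N)\,\chi(b+s_{\ell-1}N)\big]=\omega(b)\int\theta_k\chi.\tag{C.2}$$

Let $\zeta_\ell$ and $\xi_\ell$ be the centered versions of the vectors $(\psi_1(b_{\ell,i},z_{\ell,i}))_i$ and $(\psi_2(b_{\ell,i},z_{\ell,i}))_i$. Put $\zeta_0=x$. On $\mathcal G_\ell$, these vectors and $H_\ell$ are $C$-Lipschitz in $x$. Write $\mathsf D_\ell=\operatorname{diag}\omega(b_{\ell,i})$ and $\mathsf D_0=I$.

**Lemma C.3.** *For $1\le\ell\le L$, the following hold up to errors of Frobenius norm $o_p(\sqrt d)$:*
$$\operatorname{Cov}(\zeta_\ell,H_k)=0\ \ (k<\ell),\qquad\operatorname{Cov}(\zeta_\ell,H_\ell)=\mathsf D_\ell,$$
$$\operatorname{Cov}(\xi_\ell,H_k)=0\ \ (k\le\ell),\qquad\operatorname{Cov}(\xi_\ell,\phi'(z_\ell))=\mathsf D_\ell.$$

*Proof.* Condition on lower layers in $\mathcal G_{\ell-1}$. Let $A$ be either test vector, with corresponding $\psi$ and $\theta$, and let $\chi$ be Lipschitz. Put $\hat A_i=\psi(b_{\ell,i},\hat z_i)$. By (C.2), as a function of $w_i\cdot u_{\ell-1}$, it has no Hermite components of degree $0$ or $1$.

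Let $V$ be either $\tilde H_k$ with $k<\ell$, or the centered vector $(\chi(z_{\ell,j}))_{j\ne i}$. In both cases $V$ is independent of $w_i$ and $K$-Lipschitz, so $\|\mathbb E_xVV^\top\|_F\le K\sqrt d$. Lemma C.2(a) gives $\mathbb E|\mathbb E_x[\hat A_iV]|^2\le C/\sqrt d$. On $\mathcal G_\ell$, replacing $\hat A_i$ by $A_i$ has mean squared cost $O(1/d)$, by (1) and (C.1). Summing over $i$ handles the earlier layers and all off-diagonal entries.

For the diagonal, (C.1), (C.2) and Lemma C.2(a) with $V=1$ show that $\operatorname{Cov}(A_i,\chi(z_{\ell,i}))-\omega(b_{\ell,i})\int\theta\chi$ tends to zero in mean square on $\mathcal G_\ell$. Taking $\chi=\phi$ proves the first three claims.

For the last, use (R) to choose uniformly bounded Lipschitz functions $\chi$ that make both $\limsup_d\mathbb E(\phi'-\chi)^2(z_{\ell,j})$ and $|\int\theta_2(\phi'-\chi)|$ arbitrarily small. By (1), the resulting squared Frobenius error is at most $C\sum_j\|(\phi'-\chi)(z_{\ell,j})\|^2$. ∎

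This already proves the claim about $\nu_d$. With probability tending to one,
$$\operatorname{tr}\operatorname{Cov}(\zeta_L,QH_L)=\operatorname{tr}\operatorname{Cov}(\zeta_L,H_L)-\operatorname{tr}\big[\operatorname{Cov}(\zeta_L,x)\operatorname{Cov}(x,H_L)\big]\ge cd.$$
Since $\|\zeta_L\|\le C\sqrt d$, we get $\|QH_L\|^2\ge c'd$. Finally, $\nu_d=\mathbb E\|QH_L\|^2/d_L$.

### C.3 Backward Signals

Put $\bar g_\ell=\mathbb E_xg_\ell$. Call a sequence of random variables $U$ *nonvanishing* if $\lim_{t\downarrow0}\limsup_d\Pr(|U|\le t)=0$.

**Lemma C.4.** *We have $\|\operatorname{Cov}(\xi_\ell,\delta_\ell)-\mathsf D_\ell\operatorname{diag}\bar g_\ell\|_1=o_p(d)$, and each $\bar g_{\ell,j}$ is nonvanishing.*

*Proof.* Put $q_j=\phi'(z_{\ell,j})\tilde g_{\ell,j}$, so that $\delta_{\ell,j}=\bar g_{\ell,j}\phi'(z_{\ell,j})+q_j$. We first prove
$$\mathbb E\Big[\Big((\mathbb E_xq_j)^2+\big|\mathbb E_x[q_j\xi_\ell]\big|^2\Big)1_{\mathcal G_\ell}\Big]\to0.\tag{C.3}$$
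For $\ell=L$ we have $q_j=0$. Let $\ell<L$ and work on $\mathcal G_\ell$.

*Decoupling one column.* Let $w$ be column $j$ of $W_{\ell+1}$, and let $\Omega$ be $W_{\ell+1}$ with that column resampled. Run the upper layers from $z'_{\ell+1}=\Omega(m_\ell+s_\ell u_\ell)$ in place of $z_{\ell+1}$, and mark the resulting quantities with primes. They are independent of $w$.

By (2) and $\mathbb Eh_{\ell,j}^2\le C/d$, we have $\mathbb E|z_{\ell+1}-z'_{\ell+1}|^2\le C$. So $|z_k-z_k'|=O_p(1)$ for every $k>\ell$. By (R), the average over $i$ of any positive power of $|\phi'(z_{k,i})-\phi'(z'_{k,i})|$ tends to zero in mean.

With $D_k$ as in Appendix B, let $B=D_LW_L\cdots W_{\ell+2}D_{\ell+1}$. Then $\delta_{\ell+1}=\sqrt{d_{\ell+1}}B^\top a$ and $g_{\ell,j}=a^\top Bw$. Define $g'_j=a^\top B'w$. Telescoping with the primed factors on the right gives
$$|(B-B')w|\le K\sum_k|(D_k-D_k')y_k|,\qquad\|B-B'\|_F\le K\sum_k\|D_k-D_k'\|_F.$$
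Each $y_k$ is the image of $w$ under an independent matrix of norm at most $K$, so its coordinates have bounded moments. By Hölder's inequality, both right sides tend to zero in mean square. Averaging over $a$ gives
$$\mathbb E\|g_{\ell,j}-g_j'\|^2\to0,\qquad\mathbb E\|\delta_{\ell+1}-\delta'_{\ell+1}\|^2=o(d).\tag{C.4}$$

*Expanding in the decoupled matrix.* Condition on $w$, on $\Omega m_\ell$, and on all weights outside $W_{\ell+1}$. Then $g_j'=\Theta(\Omega u_\ell)$ for a fixed function $\Theta$. Given the first $\ell$ layers, the expectation of $\|\Theta\|_\gamma^2$ is at most $C$.

By (C.4) and Lemma C.2(a) with $V=1$,
$$\tilde g_{\ell,j}=(\Theta_1+\Theta_{\ge2})(\Omega u_\ell)+o(1)$$
in mean square. By (1), the error does not affect (C.3). Lemma C.2(a) with $V=\phi'(z_{\ell,j})$ handles the first term of (C.3).

For the second term, take $V=\phi'(z_{\ell,j})\xi_\ell$, so that $\mathbb E_xVV^\top\preceq CI$. The part $\Theta_{\ge2}$ contributes $O(d^{-1/2})$. The linear part contributes $\|\Theta_1\|_\gamma^2\|\mathbb E_xVu_\ell^\top\|_F^2$. Replace $u_\ell$ by $\tilde H_\ell/(s_\ell\sqrt{d_\ell})$, using (1) and (2). Then split $\phi'(z_{\ell,j})$ into its mean and its centered part. The first bound of Lemma C.1 gives
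$$\|\mathbb E_xVu_\ell^\top\|_F^2\le\frac Cd\big(1+\|\operatorname{Cov}(\xi_\ell,H_\ell)\|_F^2\big).$$
This is bounded on $\mathcal G_\ell$, and is $o_p(1)$ by Lemma C.3. So (C.3) holds.

*The two claims.* Summing (C.3) over $j$ shows that $\operatorname{Cov}(\xi_\ell,\delta_\ell)$ equals $\operatorname{Cov}(\xi_\ell,\phi'(z_\ell))\operatorname{diag}\bar g_\ell$ up to Frobenius norm $o_p(\sqrt d)$. The first claim follows from Lemma C.3 and $\|AB\|_1\le\|A\|_F\|B\|_F$.

We prove the second by downward induction, starting from $\bar g_L=a$. Since $\phi'\ge0$ and the entries of $\xi_{\ell+1}$ are bounded, Lemma C.3 gives
$$C\,\mathbb E_x\phi'(z_{\ell+1,i})\ge\operatorname{Cov}\big(\xi_{\ell+1,i},\phi'(z_{\ell+1,i})\big)=\omega(b_{\ell+1,i})+o_p(1).$$
By (C.3) and the induction hypothesis, $\mathbb E_x\delta_{\ell+1,i}$ is nonvanishing. Hence so is $|\mathbb E_x\delta_{\ell+1}|^2/d$. By (C.4),
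$$\bar g_{\ell,j}=w\cdot\mathbb E_x\delta'_{\ell+1}/\sqrt{d_{\ell+1}}+o_p(1).$$
The leading term is conditionally Gaussian, and by (C.4) its variance is nonvanishing. ∎

### C.4 Counting Directions

Consider the block matrix
$$\mathsf M_{\ell k}=\operatorname{Cov}\big(\xi_\ell\otimes\zeta_{\ell-1},\ \tilde\delta_k\otimes\tilde H_{k-1}\big),\qquad1\le\ell,k\le L.$$
By the definition of the fourth cumulant,
$$\mathsf M_{\ell k}=\operatorname{Cov}(\xi_\ell,\delta_k)\otimes\operatorname{Cov}(\zeta_{\ell-1},H_{k-1})+\big[\operatorname{Cov}(\xi_\ell,H_{k-1})\otimes\operatorname{Cov}(\zeta_{\ell-1},\delta_k)\big]\Pi+\mathsf K_{\ell k},$$
where $\Pi$ permutes the columns and $\mathsf K_{\ell k}$ is the matrix of cumulants.

Apply Lemma C.1 with $q$ equal to each coordinate of $\tilde\delta_k$. This gives $\|\mathsf K_{\ell k}\|_F^2=O_p(d)$, and so $\|\mathsf K_{\ell k}\|_1=O_p(d^{3/2})$. Each covariance factor has nuclear norm $O_p(d)$, and the nuclear norm is multiplicative under $\otimes$. By Lemmas C.3 and C.4, up to an error of nuclear norm $o_p(d^2)$:

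- the blocks with $k<\ell$ vanish;
- the block $k=\ell$ is $(\mathsf D_\ell\operatorname{diag}\bar g_\ell)\otimes\mathsf D_{\ell-1}$, which is diagonal with nonvanishing entries;
- the blocks with $k>\ell$ have nuclear norm $O_p(d^2)$.

Fix $\eta>0$. The following holds with probability at least $1-\eta$ for large $d$. Raise the small diagonal entries, and remove the large singular values of the upper blocks. This is a modification of rank at most $\eta d^2$, after which the diagonal entries have modulus at least $c_\eta$ and the upper blocks have operator norm at most $C_\eta$. The resulting block triangular matrix has a bounded inverse. The error matrix has only $o_p(d^2)$ singular values above any fixed level. By Weyl's inequalities, all but $2\eta d^2$ singular values of $\mathsf M$ exceed a positive constant.

Write $\mathsf M=\mathcal T^*\mathcal J$. Here $\mathcal T$ maps coefficients to the centered combination of the functions $\xi_\ell\otimes\zeta_{\ell-1}$, and $\mathcal J\Delta=\sum_k\tilde\delta_k^\top\Delta_k\tilde H_{k-1}$. The squared Hilbert–Schmidt norm of $\mathcal T$ is $O(d^2)$, so at most $\eta d^2$ of its singular values exceed $C_\eta$. By Weyl's inequality for products, all but $3\eta d^2$ singular values of $\mathcal J$ exceed a positive constant.

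Finally, restrict to directions $\Delta$ in weight space that leave $a$ unchanged and satisfy $(\mathbb E_x\delta_k)^\top\Delta_k=0$ and $\Delta_k\mathbb E_xH_{k-1}=0$. This subspace has codimension $O(d)$. On it,
$$\Delta^\top F\Delta=\big\|\mathcal J\big((\Delta_k/\sqrt{d_kd_{k-1}})_k\big)\big\|^2.$$
By the min–max principle, all but $3\eta d^2+O(d)$ eigenvalues of $F$ exceed $c_\eta'/d^2$. Since $P\asymp d^2$ and $\eta$ is arbitrary, the theorem follows. ∎

## D. Proof of Lemma 4

Let dots denote derivatives at $W^\circ$ in the direction $G$:
$$\dot h_0=0,\qquad\dot z_\ell=G_\ell h^\circ_{\ell-1}+W_\ell^\circ\dot h_{\ell-1},\qquad\dot h_\ell=\phi'(z_\ell^\circ)\odot\dot z_\ell/\sqrt{d_\ell}.$$
Then $|\dot h_\ell|\le K$. Each $\dot z_{\ell,i}$ is Gaussian given the lower layers and $x$, and has bounded moments.

Put $e_\ell=(h_\ell-h^\circ_\ell)/\sqrt\tau-\dot h_\ell$, and write $1-\sqrt{1-\tau}=c_\tau\tau$ with $c_\tau\le1$. Then
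$$\frac{z_\ell-z_\ell^\circ}{\sqrt\tau}-\dot z_\ell=W_\ell^\circ e_{\ell-1}+G_\ell(h_{\ell-1}-h^\circ_{\ell-1})-c_\tau\sqrt\tau\,W_\ell^\circ h_{\ell-1}.\tag{D.1}$$
Since $|h_{\ell-1}-h_{\ell-1}^\circ|\le K\sqrt\tau$, it follows that
$$|e_\ell|\le K\big(|e_{\ell-1}|+\sqrt\tau\big)+\Big(\frac1{d_\ell}\sum_it_i^2\Big)^{1/2},$$
where
$$t_i=\frac{\phi(z^\circ_{\ell,i}+\sqrt\tau\dot z_{\ell,i})-\phi(z^\circ_{\ell,i})}{\sqrt\tau}-\phi'(z^\circ_{\ell,i})\dot z_{\ell,i}.$$
By (R), $t_i\to0$ in probability. Also $|t_i|\le C|\dot z_{\ell,i}|$, so all moments of $t_i$ tend to zero. By induction, so do all moments of $|e_\ell|$.

Identity (D.1) also holds for the output layer, where its left side is $r/\sqrt\tau$. The output weights are independent of the hidden ones. Hence
$$\mathbb E\|r\|^2/\tau\le3\,\mathbb E\big(|e_L|^2+|h_L-h_L^\circ|^2+\tau|h_L|^2\big)\to0.\qquad∎$$

## E. Proof of Theorem 5

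We first derive two inequalities that are also used in Appendix F. Take the split (3) and any random variable $M$ from which $f_W$ can be estimated with distortion $D$. Put
$$\Xi=G-\mathbb E[G\mid W^\circ,M],\qquad q=\mathbb E[\Xi^\top F(W^\circ)\Xi].$$
Subtracting conditional means in the definition of $r$ gives
$$\sqrt q\le\sqrt{D/\tau}+\sqrt{\mathbb E\|r\|^2/\tau}.\tag{E.1}$$
Next, split $\Xi$ along the eigenspaces of $F(W^\circ)$ below and above $c_\eta/P$. The first component has second moment at most that of the same component of $G$. By Theorem 3,
$$\mathbb E|\Xi|^2\le\eta P+Pq/c_\eta.\tag{E.2}$$

Now let $M=\hat f$ have distortion at most $D$, and put $W_t=\sqrt tW+N$ with independent noise. Then $W^\circ=W_t/\sqrt{1+t}$ realizes (3) with $\tau=1/(1+t)$. Thus $\operatorname{mmse}(W\mid W_t)=\tau P$ and $\operatorname{mmse}(W\mid W_t,M)=\tau\,\mathbb E|\Xi|^2$.

By Lemma 4, (E.1) and (E.2), there are constants $A,\tau_0>0$, depending on $\eta$, such that $\mathbb E|\Xi|^2\le2\eta P$ whenever $d$ is large and $AD\le\tau\le\tau_0$. Fact 4, applied with and without conditioning on $M$, gives
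$$I(W;M)\ge I(W_T;M)=\frac12\int_0^T\big[\operatorname{mmse}(W\mid W_t)-\operatorname{mmse}(W\mid W_t,M)\big]\,dt.$$
The integrand is nonnegative. Keeping only the range $AD\le\tau\le\tau_0$, we obtain
$$I(W;M)\ge(1-2\eta)\frac P2\log\frac{\tau_0}{AD}.$$
Since $\eta$ is arbitrary, this matches the upper bound in Lemma 1. ∎

## F. Proof of Theorem 6

Fix a large constant $A$ and use (3) with $\tau=AP/n\to0$. Compare the true model with the linearized model, in which the labels have mean $f_{W^\circ}+\sqrt\tau\,G\cdot\nabla_Wf_{W^\circ}$. By Lemma 4, the KL divergence from the true joint law of $(W^\circ,G,Z^n)$ to the linearized one is
$$n\,\mathbb E\|r\|^2/(2\sigma^2)=o(P).$$

In the linearized model, the law of $G$ given $(W^\circ,Z^n)$ is $N(\mu,\Lambda^{-1})$ for some $\mu$, where
$$\Lambda=I+\frac\tau{\sigma^2}\sum_i\nabla_Wf_{W^\circ}(X_i)\nabla_Wf_{W^\circ}(X_i)^\top.$$
By the chain rule, the true posterior has expected divergence $o(P)$ from this Gaussian. Fact 2 then gives $\mathbb E|\Lambda^{1/2}(G-\mu)|^2\ge(1-o(1))P$ under the true law. Expanding the divergence, the conditional differential entropy satisfies
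$$\mathsf h(G\mid W^\circ,Z^n)\ge\frac P2\log(2\pi e)-\frac12\mathbb E\log\det\Lambda-o(P).$$
By concavity of $\log\det$, we may replace $\Lambda$ here by
$$\bar\Lambda=\mathbb E[\Lambda\mid W^\circ]=I+\frac{AP}{\sigma^2}F(W^\circ).$$

Take $M=Z^n$ in Appendix E. The maximum-entropy property of the Gaussian, which underlies the Shannon lower bound, gives
$$\mathsf h(G\mid W^\circ,Z^n)+\frac12\mathbb E\log\det\bar\Lambda\le\frac P2\log\frac{2\pi e\,\mathbb E[\Xi^\top\bar\Lambda\Xi]}P.$$
Comparing the two entropy bounds and using (E.2),
$$(1-o(1))P\le\mathbb E[\Xi^\top\bar\Lambda\Xi]\le\eta P+Pq\Big(\frac1{c_\eta}+\frac A{\sigma^2}\Big).$$
By (E.1) with $D=\mathcal E_n$ and Lemma 4, it follows that
$$\liminf\frac{n\,\mathcal E_n}P\ge\frac{A(1-\eta)}{1/c_\eta+A/\sigma^2}.$$
Let $A\to\infty$ and then $\eta\to0$. ∎
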